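\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\nm}[1]{\|#1\|_\infty}

\begin{document}

\title{A short proof of consistency and asymptotic normality in the $p_0$ model under local differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun, Yan and Jiang showed that the moment estimator in the $p_0$ model, computed from a directed graph whose edges have been flipped at random, is uniformly consistent and asymptotically normal. We give a short, self-contained proof of both results. Existence, uniqueness, the rate of convergence and a linear expansion of the estimator all follow from one elementary inequality for a weighted bipartite graph. Neither a convergence theorem for Newton's method nor an entrywise approximation of an inverse matrix is needed. The proof also weakens the conditions on the parameters. For a bounded privacy parameter, the resulting condition and rate for consistency are sharp in the worst case.

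\medskip
\noindent\textbf{Key words}: Asymptotic normality, Consistency, Edge flipping, Maximum principle, $p_0$ model.
\end{abstract}

\section{Introduction}\label{section-introduction}

The edges of a social network often record relationships that its members wish to keep confidential. Differential privacy [\cite{Dwork:2006}] limits what a published data set can reveal about any one of them, and its local version [\cite{Duchi:2013}] does so without a trusted curator. A basic local mechanism reverses each entry of the adjacency matrix independently with a known probability. The analyst must then fit a model to a single noisy graph, often with more parameters than nodes.

For models based on degrees, \cite{Karwa:2016} and \cite{Yan:2021} studied estimation after Laplace noise is added to the degrees. \cite{Karwa:2017} and \cite{Chang:2024} studied estimation after the edges themselves are randomized. \cite{Sun:2025} treated edge flipping in the $p_0$ model for directed graphs, and their main results are the uniform consistency and the asymptotic normality of a moment estimator. Their argument follows \cite{Yan:2016} and rests on two substantial tools. One is a theorem on the geometric convergence of Newton's iterates. The other is an entrywise bound of order $n^{-2}$ on the error of an explicit approximation to the inverse Jacobian.

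This paper proves the two theorems of \cite{Sun:2025} without either tool. It makes three contributions.
(1) We bound a vector in terms of its image under the Jacobian, using only the smallest edge weight (Lemma \ref{lem-key}). The proof inspects the two extreme coordinates and applies the Cauchy--Schwarz inequality once.
(2) We deduce both theorems from this bound. Apart from calculus and linear algebra, we use only Hoeffding's inequality and the Lindeberg central limit theorem.
(3) We obtain stronger statements. With $\theta^*$ the true parameter, the factors $e^{12\nm{\theta^*}}$ and $e^{18\nm{\theta^*}}$ in the two conditions become $e^{2\nm{\theta^*}}$ and $e^{6\nm{\theta^*}}$, and the factor $e^{6\nm{\theta^*}}$ in the rate becomes $e^{2\nm{\theta^*}}$.

Several of the ideas have a history. In the undirected case, \cite{Hillar:2013} derived consistency from an $\ell_\infty$ bound on the inverse Jacobian that depends only on its smallest entry [\cite{Hillar:2012}]. Lemma \ref{lem-key} is a bipartite counterpart of that bound. A version of it with an extra factor $\log n$ follows from the recent work of \cite{Han:2026} on the Bradley--Terry model. Arguments that start from the extreme coordinates of the error appear in \cite{Simons:1999} and \cite{Han:2023}. Our existence step is the standard penalization argument associated with the variational principle of \cite{Ekeland:1974}, and the linear term in our expansion is the one found by \cite{Yan:2016}.

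Section \ref{section-preliminaries} sets up the model and the notation. Section \ref{section-theory} states the inequality and the theorems. Section \ref{section-comparison} compares the argument with earlier ones, and Section \ref{section-discussion} gives some closing comments. Complete proofs are in the Appendix.

\section{Preliminaries}\label{section-preliminaries}

\subsection{$p_0$ model}

Let $A=(a_{k,l})$ be the adjacency matrix of a directed graph on $n\ge4$ nodes without loops, and put $\mu(t)=e^t/(1+e^t)$. In the $p_0$ model [\cite{Holland:1981}, \cite{Yan:2016}], the entries $a_{k,l}$, $k\ne l$, are independent Bernoulli variables with means $\mu(\alpha_k+\beta_l)$. The parameters are identified by $\beta_n=0$. We keep this zero as a coordinate and write
\[
\theta=(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n)^\top\in X:=\{x\in\R^{2n}:x_{2n}=0\}.
\]
All probabilities are computed under the true value $\theta^*\in X$, which may vary with $n$.

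\subsection{Edge-flipping mechanism}

Given a privacy parameter $\epsilon_n>0$, let
\[
p=\frac1{1+e^{-\epsilon_n}},\qquad q=2p-1=\tanh(\epsilon_n/2).
\]
Independently for each $k\ne l$, the mechanism releases $a'_{k,l}=a_{k,l}$ with probability $p$ and $a'_{k,l}=1-a_{k,l}$ otherwise. The released entries are therefore independent Bernoulli variables with means $f(\alpha_k^*+\beta_l^*)$, where
\[
f(t)=\frac{pe^t+1-p}{1+e^t}=\frac12+q\Big(\mu(t)-\frac12\Big).
\]
Since $\mu'(t)=\mu(t)(1-\mu(t))=e^{-|t|}/(1+e^{-|t|})^2$, we have
\begin{equation}\label{eq-f}
\frac q4e^{-|t|}\le f'(t)\le\frac q4,\qquad |f''(t)|\le\frac q4,\qquad f(t)(1-f(t))\ge\frac{f'(t)}q .
\end{equation}
The last inequality holds because $f(t)$ is at least as close to $1/2$ as $\mu(t)$ is.

\subsection{Bipartite notation}

Let $H$ be the bipartite graph with sides $\{1,\dots,n\}$ and $\{n+1,\dots,2n\}$ in which $k$ is joined to $n+l$ whenever $k\ne l$. We write $i\sim j$ for adjacency in $H$. Each vertex is adjacent to all but one of the vertices on the other side. Attach the variable $a'_{k,l}$ to the edge $\{k,n+l\}$, and let $d'_i$ be the sum of the variables on the edges at $i$. Then $d'_1,\dots,d'_n$ are the released out-degrees and $d'_{n+1},\dots,d'_{2n}$ are the released in-degrees. Put $\xi_i=d'_i-\E d'_i$.

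Set $s_i=1$ for $i\le n$ and $s_i=-1$ for $i>n$, and let
\[
Y=\Big\{y\in\R^{2n}:\sum_is_iy_i=0\Big\}.
\]
Whatever numbers are attached to the edges of $H$, the vector of their sums at the vertices lies in $Y$, because every edge has one end on each side. Both $X$ and $Y$ have dimension $2n-1$.

\section{Theoretical properties of the estimator}\label{section-theory}

Define $F:X\to Y$ by
\begin{equation}\label{eq-F}
F_i(\theta)=\sum_{j\sim i}f(\theta_i+\theta_j)-d'_i,\qquad i=1,\dots,2n.
\end{equation}
The estimator $\widehat\theta$ of \cite{Sun:2025}, denoted there by $\widehat{\boldsymbol\theta}_{in}$, solves the moment equations $F_1=\dots=F_{2n-1}=0$. As $F$ takes values in $Y$, these are equivalent to $F=0$. Keeping the redundant last equation lets us treat all $2n$ vertices alike.

The Jacobian $F'(\theta)$ is a map of the form \eqref{eq-W} below, with weights $w_{i,j}=f'(\theta_i+\theta_j)$. The next lemma is all that we need to know about such maps.

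\begin{lemma}\label{lem-key}
Suppose that $w_{i,j}=w_{j,i}\ge m>0$ for all $i\sim j$, and define $W:X\to Y$ by
\begin{equation}\label{eq-W}
(Wx)_i=\sum_{j\sim i}w_{i,j}(x_i+x_j),\qquad i=1,\dots,2n.
\end{equation}
Then $W$ is a bijection, and
\[
\nm{x}\le\frac{12}{m(n-1)}\nm{Wx}\qquad\text{for all }x\in X.
\]
\end{lemma}

The lemma shows that a point where $F$ is small lies near a zero of $F$. Since $F(\theta^*)=-\xi$ has entries of order at most $(n\log n)^{1/2}$ with high probability, this gives consistency. Write
\[
\kappa=e^{2\nm{\theta^*}},\qquad \delta_n=\frac\kappa q\Big(\frac{\log n}{n-1}\Big)^{1/2}.
\]

\begin{theorem}\label{thm-consistency}
The moment equations have at most one solution. If $\delta_n\le1/600$, then with probability at least $1-4/n$ the solution $\widehat\theta$ exists and
\[
\nm{\widehat\theta-\theta^*}\le264\,\delta_n .
\]
\end{theorem}

\begin{remark}\label{rem-1}
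\cite{Sun:2025} assume that $\epsilon_n$ is bounded, in which case $q$ has the same order as $\epsilon_n$. Theorem \ref{thm-consistency} then gives existence with probability tending to one, together with
\[
\nm{\widehat\theta-\theta^*}=O_p\bigg(\frac{(\log n)^{1/2}e^{2\nm{\theta^*}}}{n^{1/2}\epsilon_n}\bigg)=o_p(1),
\]
as soon as $\epsilon_n^{-1}e^{2\nm{\theta^*}}=o((n/\log n)^{1/2})$. This contains their Theorem 1, which has $e^{12\nm{\theta^*}}$ in the condition and $e^{6\nm{\theta^*}}$ in the rate.
\end{remark}

We turn to the limiting distribution. Let $V=F'(\theta^*)$, with weights $v_{i,j}=f'(\theta_i^*+\theta_j^*)$ for $i\sim j$. For $i=1,\dots,2n$, put
\begin{equation}\label{eq-z}
v_{i,i}=\sum_{j\sim i}v_{i,j},\qquad \sigma_i^2=\mathrm{Var}(d'_i),\qquad
z_i=\frac{\xi_i}{v_{i,i}}+s_i\frac{\xi_{2n}}{v_{2n,2n}} .
\end{equation}
Let $M$ be the matrix with entries
\[
M_{i,j}=\frac{\sigma_i^2}{v_{i,i}^2}\mathbf 1\{i=j\}+s_is_j\frac{\sigma_{2n}^2}{v_{2n,2n}^2},\qquad 1\le i,j\le2n-1 .
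\]
For a set $T$ of indices, $x_T$ denotes a subvector and $M_T$ a principal submatrix. We shall check that $V$ sends both $\widehat\theta-\theta^*$ and $z$ to vectors close to $\xi$. By Lemma \ref{lem-key}, they are then close to each other.

\begin{theorem}\label{thm-normality}
\textup{(a)} There is an absolute constant $C$ such that, if $\delta_n\le1/600$, then with probability at least $1-8/n$ the estimator exists and
\[
\nm{\widehat\theta-\theta^*-z}\le C\kappa\delta_n^2 .
\]
\textup{(b)} Suppose that $q^{-1}e^{6\nm{\theta^*}}=o(n^{1/2}/\log n)$. Fix $k\ge1$, and let $T\subset\{1,\dots,2n-1\}$ be a set of $k$ indices, possibly depending on $n$. Then, as $n\to\infty$,
\[
M_T^{-1/2}(\widehat\theta-\theta^*)_T\xrightarrow{d}N(0,I_k).
\]
\end{theorem}

\begin{remark}
In (b), $\widehat\theta$ may be given any value when the equations have no solution. The matrix $M$ is the covariance matrix in Theorem 2 of \cite{Sun:2025}. That theorem is the case $T=\{1,\dots,k\}$ under the stronger condition $\epsilon_n^{-1}e^{18\nm{\theta^*}}=o(n^{1/2}/\log n)$, with $\epsilon_n$ bounded.
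\end{remark}

\section{Comparison to earlier proofs}\label{section-comparison}

Table \ref{table-comparison} sets the present argument beside the one outlined in Section 4 of \cite{Sun:2025}.

\begin{table}[h]
\centering
\caption{The two arguments, for bounded $\epsilon_n$ and $L=\nm{\theta^*}$}
\label{table-comparison}
\footnotesize
\begin{tabular}{lll}
\toprule
 & \cite{Sun:2025} & this paper\\
\midrule
matrix estimate & entrywise approximation of $V^{-1}$ & Lemma \ref{lem-key}\\
existence & convergence of Newton's iterates & minimum over a cube\\
condition for consistency & $\epsilon_n^{-1}e^{12L}=o((n/\log n)^{1/2})$ & $\epsilon_n^{-1}e^{2L}=o((n/\log n)^{1/2})$\\
convergence rate & $\epsilon_n^{-1}e^{6L}(\log n/n)^{1/2}$ & $\epsilon_n^{-1}e^{2L}(\log n/n)^{1/2}$\\
condition for normality & $\epsilon_n^{-1}e^{18L}=o(n^{1/2}/\log n)$ & $\epsilon_n^{-1}e^{6L}=o(n^{1/2}/\log n)$\\
\bottomrule
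\end{tabular}
\end{table}

The entrywise approximation is Proposition 1 of \cite{Yan:2016}, and it also underlies later work on the model such as \cite{Pan:2025}. For weights between $m$ and $\bar m$, its error is of order $\bar m^2/(m^3n^2)$. Summing along a row gives $\bar m^2/(m^3n)$, where Lemma \ref{lem-key} has $1/(mn)$. This accounts for the gain of $e^{4L}$ in the rate.

The two closest inequalities do not replace Lemma \ref{lem-key}. The bound of \cite{Hillar:2012} requires every entry of the matrix to be positive, whereas here there is no weight between two vertices on the same side. Lemma 2 of \cite{Han:2026} applies to any connected weighted graph. It uses truncation and level sets to bound the $\ell_1$ deviation of an electrical potential in terms of the spectral gap. By duality it yields Lemma \ref{lem-key} with an extra factor of order $\log n$, and with that factor our argument would miss the rate of \cite{Sun:2025} for bounded $\theta^*$. \cite{Han:2026} reach their own results through a surrogate likelihood and effective resistances. Because $H$ is almost complete bipartite, we can do without these devices.

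The next proposition is not used in the proofs of the theorems. It shows that, for this estimator, neither the condition nor the rate in Remark \ref{rem-1} can be improved as a function of $n$, $\epsilon_n$ and $\nm{\theta^*}$.

\begin{proposition}\label{prop-sharp}
Suppose that $\epsilon_n\le\epsilon_0$ and $\theta^*_1=\dots=\theta^*_{2n-1}=L_n\ge0$. There is a constant $c>0$, depending only on $\epsilon_0$, such that with probability tending to one the moment equations have no solution $\theta$ with $\nm{\theta-\theta^*}<\min\{1/2,c\delta_n\}$.
\end{proposition}

\section{Discussion}\label{section-discussion}

Privacy enters the proofs of the theorems only through the factor $q$ in \eqref{eq-f}. They remain valid for $p=q=1$, when no edge is flipped and $\widehat\theta$ is the maximum likelihood estimator. If $\nm{\theta^*}\le\tau\log n$, they then give consistency for $\tau<1/4$ and asymptotic normality for $\tau<1/12$. The corresponding ranges in \cite{Yan:2016} are $\tau<1/24$ and $\tau<1/44$.

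We do not claim that the condition in Theorem \ref{thm-normality}(b) is sharp. Its proof compares the largest possible remainder with the smallest possible standard deviation, and a bound tailored to each coordinate might allow a larger range of parameters.

\appendix
\section{Appendix: Proofs}

We use the inequality of \cite{Hoeffding:1963} in the following form. If $b_e$ are independent Bernoulli variables and $c_e$ are constants with $\sum_ec_e^2\le\rho^2$, then
\begin{equation}\label{eq-hoeffding}
\P\Big(\Big|\sum_ec_e(b_e-\E b_e)\Big|>\rho\sqrt{\log n}\Big)\le\frac2{n^2}.
\end{equation}

\subsection{Proof of Lemma \ref{lem-key}}

Put $\eta=\nm{Wx}/\{m(n-1)\}$. Let $y_i=s_ix_i-c$, with the constant $c$ chosen so that $\max_iy_i=-\min_iy_i=:r$. Since $|x_i|=|y_i-y_{2n}|\le2r$, it suffices to prove that $r\le6\eta$. Adjacent vertices have opposite signs $s_i$, so
\begin{equation}\label{eq-laplace}
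\sum_{j\sim i}w_{i,j}(y_i-y_j)=s_i(Wx)_i .
\end{equation}
Let $\Delta$ be the absolute difference between the averages of $y$ over the two sides of $H$. We bound $\Delta$ from below and from above.

At a vertex $i$ with $y_i=r$, all terms on the left of \eqref{eq-laplace} are nonnegative, so $\sum_{j\sim i}(r-y_j)\le(n-1)\eta$. The one remaining vertex $j$ on the side opposite to $i$ has $r-y_j\le2r$. The average of $y$ over that side is therefore at least $r-\eta-2r/n\ge r/2-\eta$. The same argument for $-y$ shows that one of the two averages is at most $-r/2+\eta$. Hence
\[
\Delta\ge r-2\eta .
\]

As $H$ is regular, the difference of the two averages equals the average of $y_i-y_j$ over the $n(n-1)$ edges $\{i,j\}$, $i\le n<j$. By the Cauchy--Schwarz inequality and \eqref{eq-laplace},
\[
mn(n-1)\Delta^2\le\sum_{\text{edges }\{i,j\}}w_{i,j}(y_i-y_j)^2=\sum_{i=1}^{2n}y_is_i(Wx)_i\le2nr\cdot m(n-1)\eta .
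\]
Thus $r-2\eta\le\Delta\le\sqrt{2r\eta}\le r/2+\eta$, which gives $r\le6\eta$. Finally, the inequality just proved makes $W$ injective, and $\dim X=\dim Y$. \qed

\subsection{Proof of Theorem \ref{thm-consistency}}

\emph{Uniqueness.} For $\theta,\tilde\theta\in X$, the mean value theorem applied on each edge gives $F(\theta)-F(\tilde\theta)=W(\theta-\tilde\theta)$, where $W$ has the form \eqref{eq-W} with positive weights. By Lemma \ref{lem-key}, $F$ is injective.

\emph{Existence and rate.} By \eqref{eq-hoeffding} and a union bound, $\nm{\xi}\le\sqrt{(n-1)\log n}$ with probability at least $1-4/n$. We work on this event. On the cube $B=\{\theta\in X:\nm{\theta-\theta^*}\le1/2\}$, the weights of $F'(\theta)$ are at least $q/(4e\kappa)\ge q/(11\kappa)$, by \eqref{eq-f}. So Lemma \ref{lem-key} provides, for each $\theta\in B$, a vector $h\in X$ with
\begin{equation}\label{eq-h}
F'(\theta)h=-F(\theta),\qquad\nm h\le K\nm{F(\theta)},\qquad\text{where }K=\frac{132\kappa}{q(n-1)} .
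\end{equation}
Let $\theta$ be a minimizer over $B$ of the continuous function
\[
\Psi(\theta)=\nm{\theta-\theta^*}+2K\nm{F(\theta)} .
\]
Then
\[
\nm{\theta-\theta^*}\le\Psi(\theta^*)=2K\nm\xi\le264\,\delta_n<1/2,
\]
so $\theta+th\in B$ for small $t>0$. By \eqref{eq-h}, $F(\theta+th)=(1-t)F(\theta)+o(t)$ as $t\downarrow0$, and hence
\[
0\le\Psi(\theta+th)-\Psi(\theta)\le tK\nm{F(\theta)}-2tK\nm{F(\theta)}+o(t).
\]
This forces $F(\theta)=0$, so $\theta$ is the required solution. \qed

\subsection{Proof of Theorem \ref{thm-normality}}

(a) On the event of Theorem \ref{thm-consistency}, put $x=\widehat\theta-\theta^*$. Expand each term of $F(\widehat\theta)=0$ about $\theta^*$. Since $|f''|\le q/4$ and $|x_i+x_j|\le2\nm x$, Taylor's theorem gives
\begin{equation}\label{eq-taylor}
\nm{Vx-\xi}\le\tfrac12q(n-1)\nm x^2 .
\end{equation}

By \eqref{eq-z}, $z\in X$ and $z_i+z_j=\xi_i/v_{i,i}+\xi_j/v_{j,j}$ for $i\sim j$. Therefore
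\[
(Vz-\xi)_i=\sum_{j\sim i}\frac{v_{i,j}}{v_{j,j}}\,\xi_j .
\]
The neighbors $j$ of $i$ lie on one side of $H$, so no two of these $\xi_j$ involve a common edge. The sum is thus a linear combination of $(n-1)^2$ independent centered Bernoulli variables. Its coefficients lie between $0$ and $\kappa/(n-1)$, because every weight of $V$ lies between $q/(4\kappa)$ and $q/4$. By \eqref{eq-hoeffding} with $\rho=\kappa$ and a union bound,
\begin{equation}\label{eq-Vz}
\nm{Vz-\xi}\le\kappa\sqrt{\log n}
\end{equation}
with probability at least $1-4/n$. On the intersection of the two events, Lemma \ref{lem-key} applied to $x-z$, together with \eqref{eq-taylor} and \eqref{eq-Vz}, yields
\[
\nm{x-z}\le\frac{48\kappa}{q(n-1)}\Big\{\tfrac12q(n-1)\nm x^2+\kappa\sqrt{\log n}\Big\}
\le24\kappa(264\,\delta_n)^2+48\,\delta_n^2 .
\]
As $\kappa\ge1$, this proves (a).

(b) The hypothesis says that $\kappa^3\log n/(q\sqrt n)\to0$. In particular $\delta_n\to0$, so (a) applies. By \eqref{eq-f}, uniformly in $i$,
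\[
\sigma_i^2\ge\frac{v_{i,i}}q\ge\frac{n-1}{4\kappa}\to\infty,
\qquad
\frac{\sigma_i^2}{v_{i,i}^2}\ge\frac1{qv_{i,i}}\ge\frac4{q^2n} .
\]
The matrix $M_T$ is the sum of $\operatorname{diag}(\sigma_i^2/v_{i,i}^2)_{i\in T}$ and a positive semidefinite matrix. Its eigenvalues are therefore at least $4/(q^2n)$, and (a) gives
\[
M_T^{-1/2}(\widehat\theta-\theta^*-z)_T=O_p\big(q\sqrt n\,\kappa\delta_n^2\big)=O_p\Big(\frac{\kappa^3\log n}{q\sqrt n}\Big)=o_p(1).
\]

It remains to treat $z_T$. Let $J=T\cup\{2n\}$ and $Z=(\xi_i/\sigma_i)_{i\in J}$. From each $\xi_i$, $i\in J$, delete the at most $k$ terms whose edges have both ends in $J$. This changes $\xi_i$ and its variance by at most $k$, while $\sigma_i\to\infty$. What remains are $k+1$ independent sums of independent centered variables bounded by one, so the Lindeberg theorem gives $Z\xrightarrow{d}N(0,I_{k+1})$.

By \eqref{eq-z}, $z_T=DZ$ for a nonrandom $k\times(k+1)$ matrix $D$ with $DD^\top=M_T$. The matrix $U=M_T^{-1/2}D$ satisfies $UU^\top=I_k$, and such matrices form a compact set. Every subsequence thus has a further subsequence along which $U$ converges, and along it $UZ\xrightarrow{d}N(0,I_k)$. Hence $M_T^{-1/2}z_T=UZ\xrightarrow{d}N(0,I_k)$. \qed

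\subsection{Proof of Proposition \ref{prop-sharp}}

Put $N=n-2$ and $\pi=f(2L_n)\in[1/2,\mu(\epsilon_0)]$. The degrees $d'_1,\dots,d'_{n-1}$ are independent. Each is a $\mathrm{Binomial}(N,\pi)$ variable plus the Bernoulli variable on the edge to $2n$. By Stirling's formula, such a binomial variable equals
\[
\Big\lceil N\pi+\sqrt{N\pi(1-\pi)(\log n)/2}\,\Big\rceil
\]
with probability of order $n^{-3/4}$, uniformly over this range of $\pi$. So there is a constant $c_0>0$, depending only on $\epsilon_0$, such that with probability tending to one some $i<n$ has $\xi_i\ge1+c_0\sqrt{(n-1)\log n}$.

On this event, let $\theta$ be a solution with $t=\nm{\theta-\theta^*}\le1/2$. Bounding the term $j=2n$ by one and using $f'(u)\le qe^{-u}$ for the others, we obtain
\[
\xi_i=\sum_{j\sim i}\big\{f(\theta_i+\theta_j)-f(\theta^*_i+\theta^*_j)\big\}\le1+\frac{2eq(n-1)}\kappa\,t .
\]
Hence $t\ge c_0\delta_n/(2e)$. \qed

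\end{document}
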